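# A Sharp Threshold for Retuning Reweighted Least Squares Kernel Based Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Squares Kernel Based Regression (LS-KBR) can be made robust by iterative reweighting. Since each step is a weighted least squares problem, it is natural to choose the regularization parameter anew at each step by cross-validation. In this paper we determine where this iteration leads, for weighted leave-one-out cross-validation and Matérn kernels on a periodic grid. The answer depends on the factor $c/d$ that governs the convergence speed of reweighting. Below an explicit threshold, every iterate attains the error rate of the best fixed parameter. Above it, the parameter runs to the lower end of the search interval, even if the iteration starts at the true regression function, and the error can decay more slowly than any power of the sample size. For the Laplace kernel on the circle the threshold is $(\sqrt5-1)/2$. For smooth regression functions we also obtain the exact cost of retuning below the threshold.

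## 1 Introduction

Reweighted LS-KBR computes a robust fit by solving a sequence of linear systems, with weights determined by the previous residuals [Suykens et al., 2002]. Debruyne et al. [2010] analyzed this sequence for a fixed regularization parameter $\lambda$. In the regression model with $\lambda=0$, they found that each step multiplies the influence of the initial fit by a constant $c/d$, which depends on the weight function and the error distribution. At the end of their simulation study they suggest that optimizing the hyperparameters again at every step might improve the results.

We investigate this suggestion for $\lambda$. The difficulty is that an observation left out during cross-validation has already influenced the weights of all other observations. A rough fit therefore makes rough fits look better at the next step, and this feedback may either settle or grow. The following results are obtained.

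- We find the quantity that cross-validation estimates at each step, uniformly over all steps and all earlier parameters (Theorem 1).
- There is an explicit threshold for $c/d$, depending only on the eigenvalue decay of the kernel. Below it, retuning attains the oracle rate. Above it, $\lambda$ collapses to the smallest value allowed (Theorem 2). This happens even for convex losses, for which reweighting with a fixed $\lambda$ converges.
- For smooth regression functions we compute the limiting parameter and error. The error ratio to the oracle diverges as $c/d$ approaches the threshold (Theorem 3).
- The threshold always exceeds $1/2$. This gives a distribution free rule: Huber weights are safe if the cutoff is at least the median absolute error.

Selecting a smoothing parameter inside a reweighting loop is known as performance-oriented iteration [Gu, 1992]. Versions of it are used in robust smoothing [Oh et al., 2007, Garcia, 2010], and it is known not to converge in every case [Wood, 2008]. The asymptotic results that we know concern other procedures. Cox [1983] and Kalogridis [2026] treat robust fits with deterministic parameters. Li [1986] and Leung [2005] prove optimality of a single selection, for linear smoothers and robust local smoothers respectively. The closest negative findings are undersmoothing by cross-validation under correlated errors [Hart, 1991] and overfitting by approximate cross-validation in quantile smoothing [Reiss and Huang, 2012]. In our setting the errors are independent and each leave-one-out fit is computed exactly. To our knowledge, neither a risk bound nor a threshold has been proven for the retuned iteration.

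Section 2 describes the model and Section 3 states the results. Section 4 applies them to common weight functions. All proofs are in the Appendix.

## 2 Kernel based regression

### 2.1 Kernel and design

Let $x_1,\dots,x_n$ be the regular grid with $n=\ell^p$ points on the torus $(\mathbb R/\mathbb Z)^p$. Consider the periodic Matérn kernel

$$K(x,x')=\sum_{\omega\in\mathbb Z^p}\kappa(\omega)e^{2\pi \mathrm i\,\omega\cdot(x-x')},\qquad \kappa(\omega)=(1+|\omega|^2)^{-s},\qquad \gamma:=\frac p{2s}\in(0,1).$$

Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $s$. The case $p=s=1$ is a periodic Laplace kernel. We observe $y_i=f_P(x_i)+e_i$, where $f_P\in\mathcal H\setminus\{0\}$ and the errors are i.i.d. and symmetric about zero.

A fit is identified with its vector of values on the grid, and $\theta$ denotes the vector of $f_P$. The norm $\|\cdot\|$ is Euclidean, so the mean squared error of $f$ is $\|f-\theta\|^2/n$. Put

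$$\mathbf K=\big(K(x_i,x_l)/n\big)_{i,l},\quad H_\lambda=\mathbf K(\mathbf K+\lambda I)^{-1},\quad N(\lambda)=\operatorname{tr}H_\lambda,\quad b_\lambda=(H_\lambda-I)\theta .$$

Parameters are taken from an interval $\Lambda_n=[\underline\lambda,\bar\lambda]$ with

$$n^{\gamma/(1+\gamma)}\ll\underline\lambda^{-\gamma}\ll n/\log n,\qquad n^{-1/4}\le\bar\lambda\to0. \tag{1}$$

Here $a_n\ll a_n'$ means $a_n/a_n'\to0$. On this interval $N(\lambda)$ is of order $\lambda^{-\gamma}$, so fits with almost $n/\log n$ degrees of freedom can be allowed.

### 2.2 Reweighting

We make the following assumptions on the weight function $w$ and on $\psi(r)=rw(r)$.

- $(w_1)$ $w$ is nonnegative, even and nonincreasing on $[0,\infty)$, and $\psi$ is bounded.
- $(w_2)$ $w$ is Lipschitz, $|w'(r)|\le C/(1+|r|)$ wherever $w'$ exists, and $w'(e_1)$ exists almost surely.
- $(w_3)$ $\mathbb E\psi(e_1)^2>0$ and $\mathbb E\psi'(e_1)>0$.

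Huber and logistic weights satisfy these for every continuous error distribution. Following Debruyne et al. [2010], let $d=\mathbb Ew(e_1)$ and $c=d-\mathbb E\psi'(e_1)$. We write

$$\rho=\frac cd\in[0,1),\qquad q=1-\rho,\qquad \sigma^2=\frac{\mathbb E\psi(e_1)^2}{(\mathbb E\psi'(e_1))^2}.$$

**Definition 1** *Let $f^{(0)}$ be an initial fit and $\lambda_1,\lambda_2,\ldots\in\Lambda_n$. With $w_{k,i}=w(y_i-f^{(k)}(x_i))$, put*

$$f_{k,\lambda}=\arg\min_{f\in\mathcal H}\frac1n\sum_{i=1}^n w_{k,i}(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2,\qquad f^{(k+1)}=f_{k,\lambda_{k+1}}. \tag{2}$$

Dividing $w$ and $\lambda$ by the same constant does not change (2). We therefore normalize $d=1$, except in Section 4. Define

$$R(\lambda)=\|b_\lambda\|^2+\sigma^2\operatorname{tr}H_\lambda^2 .$$

Let $\lambda^*$ minimize $R$ on $(0,1]$ and put $R^*=R(\lambda^*)$. Condition (1) implies $\underline\lambda\ll\lambda^*\ll\bar\lambda$. Throughout, the initial fit satisfies

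$$\|f^{(0)}-\theta\|_\infty=o_P(1),\qquad \|f^{(0)}-\theta\|^2=O_P(R^*). \tag{3}$$

This holds for $f^{(0)}=f_P$. It also holds for unweighted LS-KBR with a parameter of order $\lambda^*$ if $\mathbb Ee_1^4<\infty$. Given (3), no moments of the errors are needed.

Our benchmark is a version of the pseudo-data approximation of Cox [1983].

**Proposition 1** *Let all $\lambda_k$ equal a deterministic $\tau\in\Lambda_n$, and let $k_n\to\infty$. Then $\|f^{(k)}-\theta\|^2=(1+o_P(1))R(\tau/q)$ uniformly in $k\ge k_n$.*

Thus $q\lambda^*$ is an asymptotically best fixed parameter, and $R^*$ is its squared error.

## 3 Retuned LS-KBR

### 3.1 Definition

**Definition 2** *Let $f_{k,\lambda}^{[-i]}$ be the solution of (2) with $w_{k,i}$ replaced by zero. Retuned LS-KBR is the sequence of Definition 1 in which $\lambda_{k+1}$ is a minimizer over $\Lambda_n$ of*

$$CV_k(\lambda)=\sum_{i=1}^n w_{k,i}\big(y_i-f_{k,\lambda}^{[-i]}(x_i)\big)^2 .$$

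This is ordinary leave-one-out cross-validation for the weighted problem at step $k$.

### 3.2 What cross-validation estimates

The earlier parameters enter through the matrices

$$M^{[\tau]}=q(I-\rho H_\tau)^{-1},\qquad M_0=M^{[\lambda^*]},\qquad M_{k+1}=qI+\rho H_{\lambda_{k+1}}M_k. \tag{4}$$

All of them are nondecreasing functions of $\mathbf K$ and lie between $qI$ and $I$. The matrix $M^{[\tau]}$ is the fixed point of the recursion when the parameter stays at $\tau$. Define

$$\Gamma_0(\lambda;M)=\sigma^2\operatorname{tr}\big[2q^2H_\lambda-M^2(2H_\lambda-H_\lambda^2)\big],\qquad \Gamma(\lambda;M)=\|Mb_\lambda\|^2+\Gamma_0(\lambda;M).$$

**Theorem 1** *Uniformly over $k\ge0$ and $\lambda_1,\dots,\lambda_k,\lambda\in\Lambda_n$,*

$$CV_k(\lambda)=Z_k+\Gamma(\lambda;M_k)+o_P(S)+O_P\big(\rho^k\sqrt{R^*S}\big),$$

*where $Z_k$ does not depend on $\lambda$, $S=\max\{R(\lambda_1),\dots,R(\lambda_k),R(\lambda)\}$, and $0^0=1$.*

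Since $\Gamma(\lambda;qI)=q^2R(\lambda)$, cross-validation would have the right target if $M_k$ were $qI$. However, $M_k$ is close to $I$ at the frequencies that earlier fits retained. Noise at those frequencies has been fed back through the weights and now counts as signal.

### 3.3 The threshold

Define, with the value at $\rho=0$ given by continuity,

$$F_\gamma(\rho)=\frac{1-(1-\rho)^\gamma(1+\gamma\rho)}{\rho^2}=\gamma(1+\gamma)\int_0^1v(1-\rho v)^{\gamma-1}\,dv .$$

This function increases strictly from $\gamma(1+\gamma)/2<\gamma$ to $1$. Hence there is a unique $\rho_\gamma\in(0,1)$ with $F_\gamma(\rho_\gamma)=\gamma$. It satisfies

$$\rho_\gamma>\tfrac12\ \text{ for all }\gamma\in(0,1),\qquad \rho_{1/2}=\tfrac{\sqrt5-1}2 . \tag{5}$$

For the negative result we assume that the squared bias does not dominate the variance near the optimum:

$$R(\lambda)\le2R^*\ \text{ implies }\ R^*\le C\lambda^{-\gamma},\ \text{ with $C$ independent of $n$.} \tag{6}$$

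This holds if $\|b_\lambda\|^2$ is of exact order $n\lambda^a$ for some $a\in[1,2]$. In particular it holds for all functions in Section 3.4.

**Theorem 2** *Consider retuned LS-KBR.*

*(a) If $c/d<\rho_\gamma$, then $\sup_{k\ge0}\|f^{(k)}-\theta\|^2=O_P(R^*)$.*

*(b) Let $c/d>\rho_\gamma$, assume (6), and let $k_n/\log n\to\infty$. Then, in probability and uniformly in $k\ge k_n$,*

$$\frac{\lambda_k}{\underline\lambda}\to1,\qquad \frac{\|f^{(k)}-\theta\|^2}{R(\underline\lambda/q)}\to1 .$$

*Here $R(\underline\lambda/q)$ is of order $\underline\lambda^{-\gamma}\gg R^*$.*

Above the threshold, the error is thus determined by where the user ends the search. With $\underline\lambda^{-\gamma}=n/(\log n)^2$, for instance, the mean squared error is of order $(\log n)^{-2}$, however smooth $f_P$ is.

### 3.4 Smooth regression functions

**Theorem 3** *Let $f_P$ belong to the Sobolev space of order $2s$. Then (6) holds and $R^*/n$ is of order $n^{-2/(2+\gamma)}$.*

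*(a) Let $\rho<\rho_\gamma$ and $k_n\to\infty$. Then, in probability and uniformly in $k\ge k_n$,*

$$\frac{\lambda_k}{q\lambda^*}\to x_\infty:=\left(\frac{2(\gamma-F_\gamma(\rho))}{\gamma(1-\gamma)q^\gamma}\right)^{1/(2+\gamma)},\qquad \frac{\|f^{(k)}-\theta\|^2}{R^*}\to\frac{\gamma x_\infty^2+2x_\infty^{-\gamma}}{2+\gamma}. \tag{7}$$

*(b) If $\rho=\rho_\gamma$, then $\inf_k\lambda_k/\lambda^*\to0$ in probability.*

The error ratio in (7) equals one at $\rho=0$ and tends to infinity as $\rho\uparrow\rho_\gamma$. The weights and the error distribution affect it only through $c/d$.

## 4 Examples

### 4.1 Weight functions

Assume a continuous error distribution. Huber weights $w(r)=\min(1,\beta/|r|)$ give

$$d-c=P(|e_1|\le\beta),\qquad c=\mathbb E\big[\beta|e_1|^{-1}1\{|e_1|>\beta\}\big]\le P(|e_1|>\beta).$$

If $\beta$ is at least the median of $|e_1|$, then $c/d\le1/2$. By (5), Theorem 2(a) then applies for every smoothness and every dimension. Table 1 shows what happens as the cutoff decreases and the loss approaches the $L_1$ loss.

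| $c/d$ | cutoff $\beta$ | $\gamma=1/2$ ($\rho_\gamma\approx0.618$) | $\gamma=1/4$ ($\rho_\gamma\approx0.648$) |
|---|---|---|---|
| 0.25 | 1 | 1.003 | 1.002 |
| 0.46 | 0.5 | 1.03 | 1.02 |
| 0.60 | 0.25 | 1.36 | 1.11 |
| 0.70 | 0.1 | $\infty$ | $\infty$ |

*Table 1: Limiting error ratio to the best fixed parameter, for smooth $f_P$. The listed cutoffs give approximately the listed $c/d$ at standard normal errors.*

Logistic weights $w(r)=\tanh(r)/r$ have $c/d$ between about $0.26$ and $0.32$ at the standard normal, $t_5$ and Cauchy distributions [Debruyne et al., 2010, Table 3]. These values are well below the threshold. The scale of the residuals matters, however. At normal errors with a large standard deviation $t$, the constant $d-c$ is of order $1/t$ and $d$ is of order $(\log t)/t$. Hence $c/d\to1$, and a change in the units of the response can cause collapse.

### 4.2 Retuning versus keeping the least squares parameter

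Take logistic weights, standard normal errors, $\gamma=1/2$ and a smooth $f_P$. Then $d-c\approx0.606$ and $\sigma^2\approx1.075$. Suppose that the optimal parameter of unweighted LS-KBR is kept during reweighting. It exceeds the best fixed parameter by the factor $\sigma^{-2/(2+\gamma)}/(d-c)\approx1.60$. By Proposition 1 and equation (19) below, the limiting error ratio is about $1.15$. For retuning, (7) gives less than $1.005$. In this case retuning brings the suggested improvement.

## 5 Conclusion

The constant $c/d$ was introduced to measure how fast reweighting converges. We showed that it also decides whether $\lambda$ can be retuned along the way. Below $\rho_\gamma$ retuning attains the oracle rate, and for standard weights it is nearly optimal. Above $\rho_\gamma$ it collapses. Checking that $c/d\le1/2$ is enough for all kernels considered here.

The results are asymptotic and concern the weighted leave-one-out criterion on a periodic grid. Random designs, the RBF kernel and other validation criteria are not covered, and the threshold may differ there.

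## Appendix

Constants $C$ do not depend on $n$, $k$ or the parameters. All $o(1)$ and $o_P(1)$ terms are uniform in $k$ and in the parameters from $\Lambda_n$. For a matrix, $\|\cdot\|_\infty$ is the maximal absolute row sum and $|\cdot|$ is taken entrywise. Put

$$\varepsilon_i=\psi(e_i)/q,\qquad\tilde y=\theta+\varepsilon,\qquad \bar R_k=\max\{R^*,R(\lambda_1),\dots,R(\lambda_k)\}.$$

The $\varepsilon_i$ are independent, bounded and centered, with variance $\sigma^2$. Besides Hoeffding's inequality we use two published results.

**Proposition 2** [Tropp, 2012, Theorem 1.3] *Let $X_i$ be independent centered symmetric $n\times n$ matrices with $X_i^2\le A_i^2$ for fixed symmetric $A_i$. Then $P(\|\sum X_i\|\ge t)\le2n\exp(-t^2/(8\|\sum A_i^2\|))$.*

**Proposition 3** (Hanson–Wright inequality [Rudelson and Vershynin, 2013]) *For an orthogonal projection $\Pi$ of rank $J\ge1$, $P(|\varepsilon^T\Pi\varepsilon-\sigma^2J|>t)\le2\exp(-\min(t^2/J,t)/C)$, where $C$ depends only on the bound for $|\varepsilon_i|$.*

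### Properties of the kernel

Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\mathbf K$. They are the values of $\nu(\omega)=\sum_{l\in\mathbb Z^p}\kappa(\omega+\ell l)$ at the integer points of $(-\ell/2,\ell/2]^p$. On $(0,\infty)$ put

$$d\mu(u)=\pi^{-1}\sin(\pi\gamma)u^{\gamma-1}du,\qquad g_x(u)=(1+xu)^{-1}.$$

Then $\int(a+u)^{-1}d\mu=a^{\gamma-1}$. In particular $\int g_1d\mu=1$ and $\int g_1^2d\mu=1-\gamma$.

**Lemma 1** *There is $A>0$ such that, uniformly over continuous nondecreasing $\phi$ with $0\le\phi(v)\le2\min(1,v/\lambda)$,*

$$\sum_j\phi(\nu_j)=A\lambda^{-\gamma}\Big(\int\phi(\lambda/u)\,d\mu(u)+o(1)\Big).$$

*Proof.* On the cube above, $\kappa\le\nu\le\kappa+Cn^{-1/\gamma}\le C\kappa$. Counting lattice points shows that $J(v)=\#\{j:\nu_j\ge v\}$ is at most $Cv^{-\gamma}$ for all $v$. It also shows that $J(v)\sim A'v^{-\gamma}$ for $n^{-1/\gamma}\ll v\ll1$, with a constant $A'>0$.

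The sum equals $\int J\,d\phi$. The part of $\int v^{-\gamma}d\phi$ outside $[\delta\lambda,\lambda/\delta]$ is at most $C(\delta^{1-\gamma}+\delta^\gamma)\lambda^{-\gamma}$. Thus the sum is $A'\int v^{-\gamma}d\phi+o(\lambda^{-\gamma})$. Integrate by parts and substitute $v=\lambda/u$. ∎

The lemma also holds for fixed multiples of $\lambda\in\Lambda_n$. It gives $N(\lambda)\sim A\lambda^{-\gamma}$ and $\operatorname{tr}H_\lambda^2\sim(1-\gamma)N(\lambda)$.

By translation invariance $(H_\lambda)_{ii}=N(\lambda)/n$. This number bounds every entry and every squared row norm of $H_\lambda$. Further,

$$b_\lambda=-\lambda H_\lambda\mathbf K^{-1}\theta,\qquad \lambda H_\lambda\mathbf K^{-1}H_\lambda\le H_\lambda,\qquad \theta^T\mathbf K^{-1}\theta\le n\|f_P\|^2_{\mathcal H}.$$

Together with $\nu_1\le C$ and $\|\theta\|^2\ge n/C$, these give

$$\|b_\lambda\|_\infty\le C\lambda^{(1-\gamma)/2},\qquad n\lambda^2/C\le\|b_\lambda\|^2\le Cn\lambda. \tag{8}$$

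Consequently $n^{\gamma/(2+\gamma)}/C\le R^*\le Cn^{\gamma/(1+\gamma)}$, and $\underline\lambda\ll\lambda^*\le Cn^{-1/(2+2\gamma)}\ll\bar\lambda$. We also use that $\|b_\lambda\|$ increases with $\lambda$ and that $\|b_{x\lambda}\|\le x\|b_\lambda\|$ for $x\ge1$.

If $\mathbb Ee_1^4<\infty$ and $\lambda$ is of order $\lambda^*$, then $\mathbb E\|H_\lambda e\|_\infty^4\le CN(\lambda)^2/n\to0$ and $\mathbb E\|H_\lambda y-\theta\|^2\le CR^*$. This verifies (3) for unweighted LS-KBR.

**Lemma 2** *Let $P=H_{\lambda_1}\cdots H_{\lambda_k}$, $\lambda=\max_j\lambda_j$, $\Omega=\lambda^{-1/(2s)}$ and $m=\lfloor p/2\rfloor+1$. With distances taken on the torus, for $L\ge0$,*

$$\sum_{l:\,|x_l-x_i|\ge L/\Omega}|P_{il}|\le Ck^m(1+L)^{-1/2}.$$

*Proof.* For real $\omega$ put $\langle\omega\rangle=1+\operatorname{dist}(\omega,\ell\mathbb Z^p)$, and let $\partial$ be a coordinate derivative. The function $\nu$ is of order $\langle\omega\rangle^{-2s}$, and $|\partial^j\nu|\le C\nu\langle\omega\rangle^{-j}$. So $h_\lambda=\nu/(\nu+\lambda)$ satisfies $|\partial^jh_\lambda|\le Ch_\lambda(1-h_\lambda)\langle\omega\rangle^{-j}$ for $1\le j\le m$. Since $m\le p<2s$, the product rule gives

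$$\Big|\partial^m\prod_jh_{\lambda_j}\Big|\le Ck^mh_\lambda(1-h_\lambda)\langle\omega\rangle^{-m}\le Ck^m\Omega^{-m}h_\lambda .$$

The same bound holds for $m$th differences. Parseval's identity therefore yields

$$\sum_l(1+\Omega|x_l-x_i|)^{2m}P_{il}^2\le Ck^{2m}\Omega^p/n .$$

Over the indices in the lemma, the sum of $(1+\Omega|x_l-x_i|)^{-2m}$ is at most $Cn\Omega^{-p}(1+L)^{p-2m}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### Probability bounds

Let $H_\circ$ be $H_\lambda$ at $\lambda=\min(\underline\lambda,1/n)$. Its trace is $o(n/\log n)$.

**Lemma 3** *Let $D=\operatorname{diag}(\xi(e_i))$ with $\xi$ bounded and $\mathbb E\xi(e_1)=0$. Then the following are $o_P(1)$:*

$$\|H_\circ^{1/2}DH_\circ^{1/2}\|,\qquad\|H_\lambda D\mathbf 1\|_\infty,\qquad\big\||H_\lambda|D\mathbf 1\big\|_\infty,\qquad\|H_\lambda DH_{\lambda'}\|_\infty .$$

*Proof.* The first matrix is $\sum\xi(e_i)a_ia_i^T$, where the $a_i$ are the columns of $H_\circ^{1/2}$. We have $\|\sum(a_ia_i^T)^2\|\le\operatorname{tr}H_\circ/n$, so Proposition 2 applies.

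Since $\|H_\lambda-H_{\lambda'}\|\le|\log(\lambda/\lambda')|$, the other terms need only be bounded on a grid of mesh $n^{-2}$ in $\log\lambda$. Hoeffding's inequality and a union bound show that the second and third are $O_P((N(\underline\lambda)\log n/n)^{1/2})$.

Put $\tau=\max(\lambda,\lambda')$. Each entry of $H_\lambda DH_{\lambda'}$ is a linear form in the $\xi(e_i)$, whose squared coefficients sum to at most $(N(\tau)/n)^2N(\underline\lambda)/n$. So all entries are $o_P(N(\tau)/n)$. In any row, at most $CL^pn/N(\tau)$ entries lie within distance $2L\tau^{1/(2s)}$ of the diagonal, for $L\ge1$. By Lemma 2 the others contribute at most $CL^{-1/2}$. Let $n\to\infty$ and then $L\to\infty$. ∎

Hats denote coordinates in a real orthonormal eigenbasis ordered as the $\nu_j$. The next lemma uses the ordering idea of Kneip [1994].

**Lemma 4** *With probability tending to one, for all nonincreasing $(a_j)$ and nondecreasing $(a_j')$ in $[0,1]$,*

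$$\Big|\sum a_j(\hat\varepsilon_j^2-\sigma^2)\Big|\le C\log n\Big(\sum a_j\Big)^{1/2},\qquad\Big|\sum a_ja_j'\hat\theta_j\hat\varepsilon_j\Big|\le C\log n\Big(\sum a_ja_j'\hat\theta_j^2\Big)^{1/2}.$$

*Proof.* There are $(n+1)^2$ pairs of such sequences with values in $\{0,1\}$. For these use Proposition 3, Hoeffding's inequality and a union bound. In general write $a_j=\int_0^11\{a_j>t\}dt$, likewise for $a_j'$, and apply Jensen's inequality. ∎

### Linearization of the iteration

Let $\Delta_k=f^{(k)}-\theta$, $W_k=\operatorname{diag}(w_{k,i})$ and $U_k=W_k-I$. The function $\chi(r)=-rw'(r)$ is bounded and $\mathbb E\chi(e_1)=\rho$. Let $V_k$ be diagonal with entries

$$e_i\,\frac{w(e_i-\Delta_{k,i})-w(e_i)}{\Delta_{k,i}}-\rho,$$

read as $\chi(e_i)-\rho$ if $\Delta_{k,i}=0$. Then $W_ke=q\varepsilon+\rho\Delta_k+V_k\Delta_k$. The normal equations $(W_k+\lambda_{k+1}\mathbf K^{-1})f^{(k+1)}=W_ky$ become

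$$\Delta_{k+1}=b_{\lambda_{k+1}}+H_{\lambda_{k+1}}(q\varepsilon+\rho\Delta_k+v_k),\qquad v_k=V_k\Delta_k-U_k\Delta_{k+1}. \tag{9}$$

**Lemma 5** *Uniformly over all steps and all parameter sequences, $\|\Delta_k\|_\infty$, $\|H_\circ^{1/2}U_kH_\circ^{1/2}\|$ and $\|H_\circ^{1/2}V_kH_\circ^{1/2}\|$ are $o_P(1)$.*

*Proof.* For $0<\eta\le1$ put

$$\zeta_\eta(r)=\sup_{0<|t|\le\eta}\big|r(w(r-t)-w(r))/t-\chi(r)\big| .$$

By $(w_2)$ these functions are uniformly bounded and $\mathbb E\zeta_\eta(e_1)\to0$ as $\eta\to0$. Let $D=\operatorname{diag}(w(e_i)-1)$ and $D'=\operatorname{diag}(\chi(e_i)-\rho)$. If $\|\Delta_j\|_\infty\le\eta$, then

$$|U_j-D|\le C\eta I,\qquad|V_j-D'|\le\operatorname{diag}(\zeta_\eta(e_i)). \tag{10}$$

Put $a_k=\max_{j\le k}\|\Delta_j\|_\infty$ and suppose $a_k\le\eta$. For $1\le j\le k+1$, equation (9) gives $\Delta_j=b_{\lambda_j}+H_{\lambda_j}z$ with $\|z\|_\infty\le C(1+a_{k+1})$. By (8) and Lemmas 2 and 3,

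$$\|H_\lambda D\Delta_j\|_\infty+\|H_\lambda D'\Delta_j\|_\infty\le o_P(1)(1+a_{k+1}).$$

For $j=0$ this follows from (3). Lemma 3 also gives $\|H_\lambda\varepsilon\|_\infty=o_P(1)$. Applied to $\zeta_\eta-\mathbb E\zeta_\eta(e_1)$, it gives $\|H_\lambda(V_j-D')\|_\infty\le C\,\mathbb E\zeta_\eta(e_1)+o_P(1)$. Hence, for $j\le k$,

$$\|\Delta_{j+1}-\rho H_{\lambda_{j+1}}\Delta_j\|_\infty\le o_P(1)(1+a_{k+1})+C(\eta+\mathbb E\zeta_\eta(e_1))a_{k+1}.$$

Solve this recursion using Lemma 2 and $\sum_jj^m\rho^j<\infty$. It follows that $a_{k+1}$ is itself bounded by the right hand side, with a larger $C$. Fix $\eta$ so that the last coefficient is below $1/2$. Then $a_{k+1}$ is bounded by one $o_P(1)$ variable that does not depend on $k$ or the sequence. With probability tending to one this variable is below $\eta$, and induction proves the first claim.

The other claims follow from (10) and the first bound in Lemma 3, since $\eta$ can now be taken arbitrarily small. ∎

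From here on we work on an event on which the following hold, for a constant $C$ and a deterministic sequence $\epsilon_n\to0$:

- $\|\Delta_0\|^2\le CR^*$ and the bounds of Lemma 4 are valid;
- the terms in Lemma 5 and $|n^{-1}\|\varepsilon\|^2-\sigma^2|$ are at most $\epsilon_n$.

The limiting probability of this event can be made arbitrarily close to one, so it suffices to prove the results there. We enlarge $\epsilon_n$ when convenient. Since $R^*$ grows as a power of $n$, Lemma 4 gives $\|H_\lambda^{1/2}\varepsilon\|^2\le CR(\lambda)$.

Introduce the dual norms $\|u\|_\circ=\|H_\circ^{-1/2}u\|$ and $\|u\|_*=\|H_\circ^{1/2}u\|$. Since $H_\lambda\le H_\circ\le I$,

$$\|H_\lambda u\|_\circ\le\|H_\lambda^{1/2}u\|\le\|u\|_*\le\|u\|\le\|u\|_\circ .$$

Moreover, $\|U_ku\|_*$ and $\|V_ku\|_*$ are at most $\epsilon_n\|u\|_\circ$, and $\|b_\lambda\|_\circ^2\le\|b_\lambda\|^2+\|f_P\|_{\mathcal H}^2$. So (9) gives

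$$(1-\epsilon_n)\|\Delta_{k+1}\|_\circ\le CR(\lambda_{k+1})^{1/2}+(\rho+\epsilon_n)\|\Delta_k\|_\circ .$$

For $k=0$ the last term can be replaced by $C\|\Delta_0\|$. Therefore

$$\|\Delta_k\|_\circ^2\le C\bar R_k\quad(k\ge1), \tag{11}$$

$$\|V_k\Delta_k\|_*+\|U_k\Delta_{k+1}\|_*\le C\epsilon_n\bar R_{k+1}^{1/2}+C\,1\{k=0\}\sqrt{R^*}. \tag{12}$$

### Proof of Proposition 1

We prove a more general statement, which is needed below.

**Lemma 6** *Let $\tau\in\Lambda_n$ be deterministic and $k_n\to\infty$. Suppose that $\sup_k\bar R_k\le CR(\tau)$ and $\sup_{k\ge k_n/2}|\lambda_k/\tau-1|\to0$. Then $\|\Delta_k\|^2=(1+o_P(1))R(\tau/q)$ uniformly in $k\ge k_n$.*

*Proof.* Note that $H_\tau M^{[\tau]}=H_{\tau/q}$. Put $\bar f=H_{\tau/q}\tilde y$ and $\lambda=\lambda_{k+1}$. By (9),

$$f^{(k+1)}-\bar f=H_\lambda\big(\rho(f^{(k)}-\bar f)+v_k\big)+(1-\lambda/\tau)H_\lambda(I-H_\tau)M^{[\tau]}\tilde y .$$

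The last term has norm at most $|1-\lambda/\tau|(\|b_\tau\|+\|H_\lambda\varepsilon\|)$. Iterating from step $\lceil k_n/2\rceil$ with (11) and (12) gives $\|f^{(k)}-\bar f\|^2=o(R(\tau))$ for $k\ge k_n$. Finally, $\|\bar f-\theta\|^2$ has mean $R(\tau/q)$, which is of order $R(\tau)$, and variance $O(R(\tau))$. Chebyshev's inequality applies. ∎

### Proof of Theorem 1

All bounds hold for every parameter sequence, so we may take $\lambda_{k+1}=\lambda$. Then $S=\bar R_{k+1}$. Write $H=H_\lambda$, $\Delta=\Delta_{k+1}$, $r=e-\Delta$ and $\delta=\epsilon_n\sqrt S+\rho^k\sqrt{R^*}$.

Let $Q=(W_k+\lambda\mathbf K^{-1})^{-1}=(H^{-1}+U_k)^{-1}$. By the Sherman–Morrison formula, the $i$th leave-one-out residual is $r_i/(1-w_{k,i}Q_{ii})$. Since $|u^TU_ku|\le\epsilon_nu^TH^{-1}u$, we have $Q_{ii}=(1+o(1))N(\lambda)/n$. Also $w_{k,i}r_i=q\varepsilon_i+o(1)$ uniformly in $i$. Hence

$$CV_k(\lambda)=r^TW_kr+(2+o(1))q^2\sigma^2N(\lambda). \tag{13}$$

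Put $z_k=q\tilde y+\rho f^{(k)}$, so that $z_k-\theta=q\varepsilon+\rho\Delta_k$. By (11) and (12),

$$r^TW_kr=e^TW_ke+\|\Delta\|^2-2\Delta^T(z_k-\theta)+O(\delta\sqrt S). \tag{14}$$

The differences $u_k=z_k-M_k\tilde y$ satisfy

$$u_0=\rho(f^{(0)}-H_{\lambda^*/q}\tilde y),\qquad u_{k+1}=\rho H_{\lambda_{k+1}}(u_k+v_k).$$

Thus $\|u_k\|\le C\delta$ by (12). Let $\tilde\Delta=HM_k\tilde y-\theta$. Then $\Delta-\tilde\Delta=H(u_k+v_k)$, which gives

$$\|\Delta-\tilde\Delta\|\le C\delta,\qquad|\varepsilon^T(\Delta-\tilde\Delta)|\le\|H^{1/2}\varepsilon\|\,\|u_k+v_k\|_*\le C\delta\sqrt S .$$

In (14) we can therefore replace first $\Delta$ by $\tilde\Delta$ and then $z_k$ by $M_k\tilde y$. Up to $O(\delta\sqrt S)$ and terms free of $\lambda$, the quantity $r^TW_kr$ equals

$$\|(I-H)M_k\tilde y\|^2=\|M_k\varepsilon\|^2+\|M_kb_\lambda\|^2+2\theta^TM_k^2(I-H)^2\varepsilon-\varepsilon^TM_k^2(2H-H^2)\varepsilon .$$

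The eigenvalues of $M_k^2$ and of $M_k^2(2H-H^2)$ are nonincreasing in $j$, and those of $(I-H)^2$ are nondecreasing. By Lemma 4, the cross term can be dropped and the last quadratic form replaced by $\sigma^2$ times its trace. The error is $O(\sqrt S\log n)=o(S)$. Combining this with (13) proves the theorem. ∎

### Proof of equation (5)

The inequality $F_\gamma(1/2)<\gamma$ is equivalent to $\log\frac{4+2\gamma}{4-\gamma}-\gamma\log2>0$. The left hand side vanishes at $\gamma=0$ and $\gamma=1$. Its second derivative $(4-\gamma)^{-2}-(2+\gamma)^{-2}$ is negative between these points, so the inequality holds.

Next, $F_{1/2}(\rho)=(2+\sqrt q)/(2(1+\sqrt q)^2)$. This equals $1/2$ exactly when $q+\sqrt q=1$, that is, when $\rho=(\sqrt5-1)/2$. ∎

### Proof of Theorem 2

We first collect three facts about $\Gamma$.

*Comparison.* For $\lambda<\lambda'$, the increment $\Gamma(\lambda';M)-\Gamma(\lambda;M)$ is nondecreasing in $M$, among nonnegative functions $M$ of $\mathbf K$. Indeed, the coefficient of the $j$th eigenvalue of $M^2$ in $\Gamma$ is $(\lambda/(\nu_j+\lambda))^2(\hat\theta_j^2+\sigma^2)-\sigma^2$, which increases with $\lambda$. The same holds for $\Gamma_0$, whose increments are at most those of $\Gamma$. This is the property of increasing differences [Topkis, 1978].

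*Memory.* If the last $L$ of $\lambda_1,\dots,\lambda_k$ are at most $\tau$, then (4) gives $M_k\ge M^{[\tau]}-\rho^LI$. If they are at least $\tau$, then $M_k\le M^{[\tau]}+\rho^LI$. Such a shift changes $\Gamma_0(\lambda;\cdot)$ by at most $C\rho^L\lambda^{-\gamma}$, and $\Gamma(\lambda;\cdot)$ by at most $C\rho^LR(\lambda)$.

*Profile.* By Lemma 1,

$$\Gamma_0(\lambda;M^{[\tau]})=Aq^2\sigma^2\tau^{-\gamma}\varphi(\lambda/\tau)+o(\lambda^{-\gamma}),\qquad\varphi(x)=\int\Big[2g_x-\frac{2g_x-g_x^2}{(1-\rho g_1)^2}\Big]d\mu .$$

Rescaling $u$ shows that $x^\gamma\varphi(x)\to1-\gamma$ as $x\to0$. Since $x\partial_xg_x=-g_x(1-g_x)$, it also shows that

$$x^{1+\gamma}\varphi'(x)=2(G(x)-\gamma),\qquad G(x)=\int\frac{g_1(1-g_1)^2}{(1-\rho g_{1/x})^2}\,d\mu. \tag{15}$$

The function $G$ is continuous and nondecreasing. The integrand of $G(1)$ is $u^2/((1+u)(q+u)^2)$, which is the divided difference of $a\mapsto a^2/(a+u)$ at the nodes $1,q,q$. So $G(1)$ is the same divided difference of $a^{1+\gamma}$, namely $F_\gamma(\rho)$. Two cases result.

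- If $\rho<\rho_\gamma$, then $\varphi$ decreases strictly on $(0,x_1]$ for some $x_1>1$.
- If $\rho>\rho_\gamma$, then $\varphi$ increases strictly on $[x_1,\infty)$ for some $x_1<1$.

For the retuned sequence, Theorem 1 gives, for all $\lambda\in\Lambda_n$,

$$\Gamma(\lambda_{k+1};M_k)-\Gamma(\lambda;M_k)\le\epsilon_nS+C\rho^k\sqrt{R^*S},\qquad S=\max\{\bar R_{k+1},R(\lambda)\}. \tag{16}$$

If $\lambda_{k+1}>\lambda^*$, take $\lambda=\lambda^*$ and compare $M_k$ with $qI$. This yields

$$q^2(R(\lambda_{k+1})-R^*)\le\epsilon_n\bar R_{k+1}+C\rho^k(R^*\bar R_{k+1})^{1/2}. \tag{17}$$

Let $t_k=\min\{\lambda^*,\lambda_1,\dots,\lambda_k\}$. Then

$$\bar R_k\le C(R^*+t_k^{-\gamma}). \tag{18}$$

To see this, let $\lambda_j$ attain $\bar R_k$. If $\lambda_j\le\lambda^*$, its squared bias is at most $R^*$ and its variance term is at most $Ct_k^{-\gamma}$. Otherwise (17), with $\bar R_j=R(\lambda_j)$, gives $R(\lambda_j)\le CR^*$.

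**Part (a).** Define $\tau$ by $\tau^{-\gamma}=TR^*$, with a constant $T$ so large that $x_1\tau\le\lambda^*$. Then $\tau\in\Lambda_n$ for large $n$. Suppose that $\lambda_{k+1}$ is the first parameter below $\tau$. Then $M_k\le M^{[\tau]}$ by (4).

The profile satisfies $\inf_{0<x\le1}x^\gamma(\varphi(x)-\varphi(x_1))>0$. By comparison and $\|b_{x_1\tau}\|^2\le R^*$,

$$\Gamma(\lambda_{k+1};M_k)-\Gamma(x_1\tau;M_k)\ge c_1\lambda_{k+1}^{-\gamma}-R^*\ge(c_1-1/T)\lambda_{k+1}^{-\gamma}$$

for some $c_1>0$. By (16) and (18), the left hand side is at most $C(\epsilon_n+T^{-1/2})\lambda_{k+1}^{-\gamma}$. Neither $c_1$ nor $C$ depends on $T$, so large $T$ gives a contradiction. Hence $t_k\ge\tau$ for all $k$, and (18) and (11) prove (a).

**Part (b).** We show that the sequence must pass below any level that it has reached once.

**Lemma 7** *Assume $\rho>\rho_\gamma$ and (6). For $\eta\in(0,1]$ and $T\ge2$ there are $\delta>0$ and $L'$ such that the following holds for large $n$. If*

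$$k\ge1,\qquad\lambda_k\le\tau\le T\lambda^*,\qquad\rho^{2k}R^*\le\delta\tau^{-\gamma},\qquad k'\ge k+L',$$

*then $t_{k'}<\tau/T$ or $\lambda_{k'}\le(1+\eta)\underline\lambda$.*

*Proof.* Suppose $t_{k'}\ge\tau/T$. Let $k\le j<k'$, and let $\lambda\in\Lambda_n$ with $\lambda/\tau$ in a fixed compact subset of $(0,\infty)$. By (6) and (18), both $\bar R_{k'}$ and $R(\lambda)$ are at most $C\tau^{-\gamma}$. If $\lambda_{j+1}>\lambda$, then (16) implies

$$\Gamma_0(\lambda_{j+1};M_j)-\Gamma_0(\lambda;M_j)\le C(\epsilon_n+\sqrt\delta)\tau^{-\gamma}. \tag{$*$}$$

We derive two rules for levels $\tau'$ of order $\tau$, valid when $\delta$ is small and $n$ is large.

*Rule 1. There is a constant $x_2>1$ such that $\lambda_j\le\tau'$ implies $\lambda_{j+1}\le x_2\tau'$.*

In this situation $M_j\ge M':=q(I+\rho H_{\tau'})$. By Lemma 1,

$$\frac{\Gamma_0(x\tau';M')}{Aq^2\sigma^2(x\tau')^{-\gamma}}=\int\big[2g_1-(1+\rho g_{1/x})^2(2g_1-g_1^2)\big]d\mu+o(1).$$

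As $x\to\infty$ the integral tends to $2-(1+\rho)^2(1+\gamma)$, which is negative because $\rho>1/2$. Fix $x_0\ge1$ at which the integral is negative. Since $|\Gamma_0(\lambda;M')|\le C\lambda^{-\gamma}$, there are $x_2>x_0$ and $c_2>0$ with

$$\Gamma_0(\lambda;M')-\Gamma_0(x_0\tau';M')\ge c_2\tau'^{-\gamma}\quad\text{for all }\lambda>x_2\tau' .$$

Comparison and $(*)$ prove the rule.

Now fix $x_3\in(0,1)$ with $x_3^2\ge\max\{x_1,(1+\eta)^{-1}\}$.

*Rule 2. There is a constant $L$ with the following property. If $\tau'\ge(1+\eta)\underline\lambda$ and the last $L$ parameters up to $\lambda_j$ are at most $\tau'$, then $\lambda_{j+1}\le x_3\tau'$.*

For $\lambda>x_3\tau'$, comparison, memory and the profile give

$$\Gamma_0(\lambda;M_j)-\Gamma_0(x_3^2\tau';M_j)\ge\big[Aq^2\sigma^2(\varphi(x_3)-\varphi(x_3^2))-C\rho^L-o(1)\big]\tau'^{-\gamma}.$$

For large $L$ the bracket is bounded away from zero, and $(*)$ proves the rule.

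The constants $x_2$, $x_3$ and $L$ do not depend on $\delta$. By Rule 1, the $L$ parameters starting with $\lambda_k$ are at most $x_2^L\tau$. Rule 2 then keeps such a bound valid up to step $k'$, and lowers it by the factor $x_3$ every $L$ steps. After a bounded number of steps the bound is below $(1+\eta)\underline\lambda$ or below $\tau/T$, and the latter was excluded. Only levels $\tau'\in[\tau/T,x_2^L\tau]$ are used, so a single $\delta$ suffices. ∎

Fix $\eta$, and let $\delta_1$ and $L_1$ be the constants of Lemma 7 for $T=2$. By (6) there is $T_1\ge2$ with $R^*\le\delta_1(\lambda^*/T_1)^{-\gamma}$. Again by (6), there is $T_0\ge1$ such that $R(\lambda)\le2R^*$ implies $\lambda\le T_0\lambda^*$.

First we show that $t_k<\lambda^*/T_1$ after a bounded number of steps. Let $k$ be a large constant and suppose $t_k\ge\lambda^*/T_1$. Then $\bar R_k\le CR^*$ by (18), and (17) gives $\lambda_k\le T_0\lambda^*$. Apply Lemma 7 with $\tau=T_0\lambda^*$ and $T=T_0T_1$. Its condition on $\rho^{2k}$ holds because $k$ is large. Since $\underline\lambda\ll\lambda^*$, both alternatives give $t_{k'}<\lambda^*/T_1$.

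Once $t_k<\lambda^*/T_1$, Lemma 7 applies with $T=2$ and $\tau=t_k$, at the step where this minimum was attained. Thus for all $k'\ge k+L_1$, either $t_{k'}<t_k/2$ or $\lambda_{k'}\le(1+\eta)\underline\lambda$. After $O(\log n)$ steps we have $t_k\le2\underline\lambda$, and from then on the first alternative is impossible.

As $\eta$ is arbitrary, $\lambda_k/\underline\lambda\to1$ uniformly in $k\ge k_n/2$. The statement on the error follows from (18) and Lemma 6 with $\tau=\underline\lambda$. ∎

### Proof of Theorem 3

Write the Fourier coefficients of $f_P$ as $\kappa(\omega)\alpha(\omega)$, with $B=\sum|\alpha(\omega)|^2\in(0,\infty)$. The coordinate of $n^{-1/2}\mathbf K^{-1}\theta$ at frequency $\omega$ is the weighted average

$$\nu(\omega)^{-1}\sum_l\kappa(\omega+\ell l)\alpha(\omega+\ell l).$$

For fixed $\omega$ it tends to $\alpha(\omega)$. By Jensen's inequality, the squared moduli of these coordinates sum to at most $B$.

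For $M^{[\bar\lambda]}\le M\le I$, the eigenvalues of $MH_\lambda$ are at most one and tend to one at every fixed frequency. Hence $\|Mb_\lambda\|^2\sim Bn\lambda^2$ uniformly. Taking $M=I$ gives $R(\lambda)\sim Bn\lambda^2+A(1-\gamma)\sigma^2\lambda^{-\gamma}$. This proves (6) and the order of $R^*$. It also gives

$$2Bn(\lambda^*)^{2+\gamma}\to\gamma(1-\gamma)A\sigma^2,\qquad\frac{R(x\lambda^*)}{R^*}\to\frac{\gamma x^2+2x^{-\gamma}}{2+\gamma}. \tag{19}$$

Locally uniformly in $x,v>0$ we therefore have

$$\frac{\Gamma(x\lambda^*;M^{[v\lambda^*]})}{A\sigma^2(\lambda^*)^{-\gamma}}\to\Psi(x,v)=\frac{\gamma(1-\gamma)}2x^2+q^2v^{-\gamma}\varphi(x/v).$$

By (15),

$$x^{1+\gamma}\partial_x\Psi(x,v)=\gamma(1-\gamma)x^{2+\gamma}+2q^2(G(x/v)-\gamma).$$

This expression increases strictly in $x$. At $x=v$ it has the sign of $v-v_\infty$, where $v_\infty=qx_\infty$. At the threshold $v_\infty=0$.

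Suppose that all ratios $\lambda_k/\lambda^*$ lie in a fixed interval $[a,a']\subset(0,\infty)$, and fix $\eta>0$. By compactness there are $\eta'\in(0,\eta/4)$ and $c_3>0$ such that

$$\Psi(x,v)-\Psi(v-2\eta',v)\ge c_3\quad\text{whenever }v\in[v_\infty+\eta,a']\text{ and }x\ge v-\eta' .$$

Take $L$ large, and let $k$ exceed a large constant. If the last $L$ parameters are at most $v\lambda^*$, then comparison, memory and (16) give $\lambda_{k+1}\le(v-\eta')\lambda^*$. So after a bounded number of steps all parameters are at most $(v_\infty+\eta)\lambda^*$.

For $v\in[a,v_\infty-\eta]$ we have in the same way, after decreasing $\eta'$ and $c_3$,

$$\Psi(x,v)-\Psi(v+2\eta',v)\ge c_3\quad\text{whenever }x\le v+\eta' .$$

If the last $L$ parameters are at least $v\lambda^*$, the other memory bound gives $\lambda_{k+1}\ge(v+\eta')\lambda^*$. So after a bounded number of steps all parameters are at least $(v_\infty-\eta)\lambda^*$.

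If $\rho<\rho_\gamma$, the proof of Theorem 2(a) gives $\sup_k\bar R_k\le CR^*$, so an interval $[a,a']$ exists. Thus $\lambda_k/\lambda^*\to v_\infty$ uniformly in $k\ge k_n/2$. Lemma 6 and (19) now give (7).

If $\rho=\rho_\gamma$, suppose that $\inf_k\lambda_k\ge a\lambda^*$ for a fixed $a>0$. Then (18) provides $a'$. The upper bound with $\eta=a/2$ gives $\lambda_k\le a\lambda^*/2$ for some $k$ when $n$ is large. This contradiction proves (b). ∎
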